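# A Short Regret Analysis of Boltzmann Exploration for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with $K$ arms, horizon $T$, and rewards whose $p$-th moments are at most $\nu$ for some $p\in(1,2]$. The main theorem of Park, Cho, and Lee (2026) states that their policy, heavy Boltzmann exploration (H-BE), has the minimax-optimal regret $O(\nu^{1/p}K^{1-1/p}T^{1/p})$. We give a short, self-contained proof for the same policy, valid for a wider range of its tuning constant. One supermartingale estimate supplies all the concentration, and one counting inequality yields both this theorem and the gap-dependent bound. The proof uses no peeling, no Gumbel representation, and no separate estimate of the truncation bias. The only result it cites is Ville's inequality.

## 1 INTRODUCTION

Offline evaluation from bandit logs is easiest when the probability of each logged action is known exactly. Park et al. (2026) designed H-BE to provide these probabilities under heavy-tailed rewards. The policy adds a confidence bonus to a truncated mean and samples from a softmax of the resulting indices. Their regret bound matches the lower bound of Bubeck et al. (2013).

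The policy is simple, but its analysis is long. It rewrites the softmax with Gumbel noise and applies a decomposition from the theory of Thompson sampling, which requires control of reciprocal tail probabilities. It also proves a fixed-sample tail bound and a separate maximal inequality. The latter is obtained by peeling, that is, by a union bound over blocks of sample sizes, with two regimes for the Chernoff parameter.

We replace this analysis with two lemmas. Our contributions are the following:

- We show that a large error of the truncated mean makes a whole interval of product supermartingales large. Markov's inequality for one of them gives the tail bound, and Ville's inequality for their integral gives the maximal inequality (Lemma 4).
- We bound the total number of pulls of any set of suboptimal arms, handling the softmax by a ratio of two weights (Lemma 5). Integrating over the gap level gives the minimax bound, and taking a single arm gives the gap-dependent bound.
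- We weaken the condition on the tuning constant $c$. For $p=2$ we need $c\ge18$, whereas the original argument needs $c$ of about $680$ or more.

## 2 PRELIMINARIES

There are $K$ arms and $T\ge K$ rounds. The $s$-th pull of arm $i$ returns $X_{i,s}$. These variables are independent, and for each $i$ they are identically distributed with mean $\mu_i$. Arm $1$ has the largest mean, and $\Delta_i:=\mu_1-\mu_i$.

**Assumption 1** (Heavy-tailed rewards (Bubeck et al., 2013))**.** *For known $p\in(1,2]$ and $\nu>0$, every arm satisfies $\mathbb E|X_{i,1}|^p\le\nu$.*

Let $I_t$ be the arm pulled in round $t$. Let $n_i(t)$ count the pulls of arm $i$ before round $t$, and let $N_i$ count its pulls in all $T$ rounds. The regret is $R(T):=\sum_i\Delta_i\,\mathbb E N_i$. We write

$$
q:=\frac p{p-1}\ge2,\qquad m:=\frac TK,\qquad \log_+u:=\max\{1,\log u\},\qquad \gamma:=\Gamma(q+1).
$$

## 3 RELATED WORK

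We discuss (i) analyses of minimax index policies and (ii) supermartingales for heavy-tailed data.

**Minimax Index Policies.** The bonus in H-BE descends from MOSS (Audibert and Bubeck, 2009). So does the idea of paying for underestimation of the best arm once, rather than once per competitor. The standard analysis rests on a maximal inequality proved by peeling (Lattimore and Szepesvári, 2020, Lemma 9.3). Garivier et al. (2022) give a streamlined analysis for bounded rewards by integrating deviation bounds. For Gaussian rewards, Lattimore (2018) uses Brownian boundary-crossing estimates.

The closest heavy-tailed analysis, apart from that of Park et al. (2026), is due to Wei and Srivastava (2020). It concerns a different, deterministic policy whose clipping level is held constant on geometric blocks. We know of no other proof for H-BE itself. Table 1 compares the arguments. Our four-way split in Lemma 5 is the usual UCB split (Auer et al., 2002) with one extra case for randomization. Park et al. use a similar split, but only for their gap-dependent bound.

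Table 1: Ingredients of Minimax Regret Proofs under Assumption 1

| Analysis | Concentration | Randomized actions | The two regret bounds |
|---|---|---|---|
| Robust MOSS (Wei and Srivastava, 2020) | Bias and variance bounds, maximal Bennett inequality, peeling | Not covered | Separate proofs |
| H-BE (Park et al., 2026) | Bias bound, Chernoff bound, Ville's inequality, peeling in two regimes | Gumbel-max trick, Thompson-sampling decomposition, reciprocal tail bound | Separate proofs |
| H-BE (this paper) | One pathwise estimate, Markov's and Ville's inequalities | Ratio of two weights | One inequality |

**Supermartingales for Heavy-Tailed Data.** Dominating an exponential by $1+y+C|y|^p$ is an idea of Catoni (2012) for $p=2$, extended to $p<2$ by Chen et al. (2021). Wang and Ramdas (2023) develop its supermartingale form. Integrating a family of supermartingales is the method of mixtures (Robbins, 1970). Agrawal et al. (2021) apply that method under Assumption 1 and compare their confidence bounds with truncated means. Their threshold contains a term $2\log(1+n)$ at sample size $n$, which the H-BE bonus does not cover. What we add is a mixing weight matched to this bonus, together with a domination that tolerates the moving truncation level.

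## 4 METHOD

We first recall the policy and then state the two regret bounds.

### 4.1 Algorithm

For $n\ge1$, put $L_n:=\log_+(m/n)$ and $h_n:=n/L_n$. Given a tuning constant $c>0$, put $a:=2(c/2)^{1/q}$. In this notation, the truncation level and bonus of Park et al. (2026) are

$$
b_n:=\Big(\frac{\nu h_n}{2}\Big)^{1/p},\qquad
\beta_n:=\Big(\frac{c\,(2\nu)^{1/(p-1)}}{h_n}\Big)^{1/q}=a\,\nu^{1/p}h_n^{-1/q}.
$$

**Definition 1** (Truncated mean)**.** *The estimate of $\mu_i$ from $n$ samples is*
$$
\hat\mu_{i,n}:=\frac1n\sum_{s=1}^nX_{i,s}\mathbf 1\{|X_{i,s}|\le b_n\}.
$$

**Algorithm 1** (H-BE (Park et al., 2026))**.** In the first $K$ rounds, pull every arm once. In each round $t=K+1,\dots,T$:

1. Compute the indices $U_{ti}:=\hat\mu_{i,n_i(t)}+\beta_{n_i(t)}$.
2. Form the weights $\omega_{ti}:=\exp\big(tU_{ti}/(c^q\nu^{1/p})\big)$.
3. Pull arm $i$ with probability $\pi_{ti}:=\omega_{ti}/\sum_j\omega_{tj}$.

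### 4.2 Main Results

In both theorems, $C$ depends only on $p$ and $c$.

**Theorem 2** (Gap-independent Regret Bound)**.** *Under Assumption 1, Algorithm 1 with $c\ge2\cdot3^q$ satisfies*
$$
R(T)\le C\,\nu^{1/p}K^{1-1/p}T^{1/p}.
$$

The proof is in Section 5.1. This is Theorem 4 of Park et al. (2026), with their additive term $\sum_i\Delta_i$ absorbed. Their statement leaves $c$ unspecified, but their proof, in its Eq. (170), assumes
$$
c^{1/q}\ge \frac{q\,2^{3-2/p}}{1-\log2}.
$$
This forces $c>12^q$, so Theorem 2 covers every value of $c$ that they treat. Some lower bound on $c$ is necessary, because H-BE can have linear regret when $c$ is small (Appendix D).

**Theorem 3** (Gap-dependent Regret Bound)**.** *Under the same conditions,*
$$
R(T)\le C\sum_{i:\Delta_i>0}\Big(\frac{\nu}{\Delta_i}\Big)^{1/(p-1)}\left(K+\log_+\frac{T\Delta_i^{q}}{K\nu^{1/(p-1)}}\right).
$$

The proof is in Appendix C. This is their Theorem 5 in scale-invariant form. The two forms agree up to a factor depending on $\nu$ and $p$, and they absorb such a factor between their Eqs. (223) and (224). Their logarithm must be read as $\log_+$, since the bound would otherwise be negative for very small gaps.

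## 5 REGRET ANALYSIS

We normalize the problem, state the tools, and then prove Theorem 2.

**Normalization.** Dividing the rewards by $\nu^{1/p}$ and replacing $\nu$ by $1$ leaves every $\pi_{ti}$ unchanged and divides the regret by $\nu^{1/p}$. We therefore take $\nu=1$ from now on. Then $|\mu_i|\le1$ and $\Delta_i\le2$. The condition $c\ge2\cdot3^q$ says exactly that $a\ge6$.

**Ville's Inequality** (Ville, 1939)**.** If $(W_n)_{n\ge0}$ is a nonnegative supermartingale and $w>0$, then $\mathbb P\{\exists n:W_n\ge w\}\le\mathbb EW_0/w$.

The first lemma controls how often an estimate misses by more than its bonus plus $x$, and how likely it is ever to do so.

**Lemma 4** (Deviations)**.** *Let $a\ge6$. Fix an arm $i$, a sign $\sigma\in\{-1,1\}$, and $x>0$. The events $D_n:=\{\sigma(\hat\mu_{i,n}-\mu_i)\ge\beta_n+x\}$ satisfy*
$$
\text{(a)}\quad\sum_{n\ge1}\mathbb P(D_n)\le\frac{\gamma}{x^q},
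\qquad\qquad
\text{(b)}\quad\mathbb P\Big(\bigcup_{n\ge1}D_n\Big)\le\frac{\gamma}{mx^q}.
$$

The proof is in Appendix A. The second lemma turns these estimates into a bound on pulls.

**Lemma 5** (Pull counts)**.** *Let $a\ge6$ and $C_0:=1+\gamma+a^q+c^q$. If $0<x\le1$ and every arm $i$ in a set $S$ has $\Delta_i\ge5x$, then*
$$
\sum_{i\in S}\mathbb EN_i\le\frac{C_0}{x^q}\Big(K+|S|\log_+(mx^q)\Big).
$$

The proof is in Appendix B.

### 5.1 Proof of Theorem 2

*Proof.* Apply Lemma 5 with $S=\{i:\Delta_i\ge5x\}$. Since $|S|\le K=T/m$ and there are only $T$ pulls,
$$
\sum_{i:\Delta_i\ge5x}\mathbb EN_i\le T f(m^{1/q}x),
\qquad\text{where}\quad
f(z):=\min\Big\{1,\frac{2C_0\log_+(z^q)}{z^q}\Big\}.
$$
Writing $\Delta_i=5\int_0^1\mathbf 1\{\Delta_i\ge5x\}\,dx$, we obtain
$$
R(T)=5\int_0^1\sum_{i:\Delta_i\ge5x}\mathbb EN_i\,dx\le5\,Tm^{-1/q}\int_0^\infty f(z)\,dz.
$$
The last integral depends only on $p$ and $c$, and it is finite because $q>1$. Finally, $Tm^{-1/q}=K^{1-1/p}T^{1/p}$. □

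**Remark.** H-BE truncates all past samples afresh whenever $n$ increases, so its centered truncated sums need not form a martingale. Park et al. (2026) treat the exponential process in their Eq. (133) as a supermartingale, although its summands, defined in their Eq. (114), change with the sample size. That step needs further justification. The issue does not arise here, because our supermartingales are built from the untruncated rewards. Truncation enters only through a pointwise inequality.

## 6 CONCLUSION

Both regret bounds for H-BE follow from one deviation lemma and one counting inequality. The policy and the moment assumption are unchanged, and the admissible range of the tuning constant is larger. The proof uses the softmax only through $\pi_{ti}\le\omega_{ti}/\omega_{t1}$, so it applies to every selection rule with this property, including the rule that pulls an arm of largest index.

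## References

Shubhada Agrawal, Sandeep Juneja, and Wouter M. Koolen. Regret minimization in heavy-tailed bandits. In *Conference on Learning Theory*, pages 26–62, 2021.

Jean-Yves Audibert and Sébastien Bubeck. Minimax policies for adversarial and stochastic bandits. In *Conference on Learning Theory*, pages 217–226, 2009.

Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Sébastien Bubeck, Nicolò Cesa-Bianchi, and Gábor Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

Olivier Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185, 2012.

Peng Chen, Xinghu Jin, Xiang Li, and Lihu Xu. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electronic Journal of Statistics*, 15(2), 2021.

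Aurélien Garivier, Hédi Hadiji, Pierre Ménard, and Gilles Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23, 2022. arXiv:1805.05071.

Tor Lattimore. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, 19:1–32, 2018.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Hyeon-jun Park, Yoon-Sik Cho, and Kyungjae Lee. Boltzmann exploration for heavy-tailed bandits. In *International Conference on Artificial Intelligence and Statistics*, PMLR 300:1180–1188, 2026.

Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

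Hongjian Wang and Aaditya Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 2023. arXiv:2202.01250.

Lai Wei and Vaibhav Srivastava. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*, 5(4):1423–1428, 2020. arXiv:2007.10493.

# Supplementary Materials

## A Proof of Lemma 4

*Proof.* Drop the arm index. Negating the rewards negates both $\hat\mu_n$ and $\mu$, so we may assume $\sigma=1$.

**Step 1: Product supermartingales.** For every $\theta\in[1/2,1]$ and $y\in\mathbb R$,
$$
\exp\big(y\mathbf 1\{|y|\le\theta\}\big)\le1+y+2|y|^p. \tag{1}
$$
If $|y|\le\theta$, this follows from $e^y\le1+y+y^2$ and $y^2\le|y|^p$. Otherwise $|y|>1/2$, so $2|y|^p\ge|y|$ and the right side is at least $1$.

For $u>0$, put $\lambda:=u^{-1/p}$ and
$$
M_n(u):=\prod_{s=1}^n\frac{1+\lambda X_s+2|\lambda X_s|^p}{\exp(\lambda\mu+2/u)}.
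$$
The factors are independent, and they are positive by (1). Each numerator has mean at most $1+\lambda\mu+2/u\le\exp(\lambda\mu+2/u)$. Hence $M_n(u)$ is a nonnegative supermartingale with $M_0(u)=1$.

**Step 2: A deviation makes many of them large.** Suppose that $D_n$ occurs, and let $u\in[h_n/2,h_n]$. Then $\theta:=\lambda b_n=(h_n/(2u))^{1/p}$ lies in $[1/2,1]$. Applying (1) with $y=\lambda X_s$ gives
$$
\log M_n(u)\ge n\lambda(\hat\mu_n-\mu)-\frac{2n}u\ge n\lambda\beta_n+n\lambda x-\frac{2n}{u}.
$$
Since $h_n/2\le u\le h_n\le n$, we have
$$
n\lambda\beta_n\ge\frac{an}{h_n}\ge6L_n,\qquad n\lambda\ge n^{1/q},\qquad\frac{2n}u\le4L_n.
$$
Therefore, on $D_n$,
$$
M_n(u)\ge\exp\big(2L_n+xn^{1/q}\big)\qquad\text{for all }u\in[h_n/2,h_n]. \tag{2}
$$

**Step 3: The two bounds.** By (2) and Markov's inequality for $M_n(h_n)$,
$$
\sum_{n\ge1}\mathbb P(D_n)\le\sum_{n\ge1}e^{-xn^{1/q}}\le\int_0^\infty e^{-xu^{1/q}}du=\frac{\gamma}{x^q}.
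$$
This is (a). For (b), define
$$
W_n:=\int_0^\infty M_n(u)\,e^{-xu^{1/q}}du.
$$
By Tonelli's theorem, $W_n$ is a nonnegative supermartingale with $W_0=\gamma/x^q$. On $D_n$, restrict the integral to $[h_n/2,h_n]$, where $u\le n$. Using (2), $e^{L_n}\ge2L_n$, and $e^{L_n}\ge m/n$, we get
$$
W_n\ge\frac{h_n}2\,e^{2L_n}=\frac{e^{L_n}}{2L_n}\cdot ne^{L_n}\ge m.
$$
Ville's inequality now gives (b). □

## B Proof of Lemma 5

*Proof.* Consider a round $t>K$ in which an arm $i\in S$ is pulled, and let $n=n_i(t)$. Then
$$
5x\le\Delta_i=(\mu_1-U_{t1})+(U_{t1}-U_{ti})+(\hat\mu_{i,n}-\mu_i-\beta_n)+2\beta_n.
$$
So at least one of the four cases below occurs. We bound the expected number of pulls in each case, noting that an arm is pulled at most once for each value of $n$.

1. **$\mu_1-U_{t1}\ge x$.** By Lemma 4(b) for arm $1$ with $\sigma=-1$, the probability that this ever happens is at most $\gamma/(mx^q)$. This case therefore contributes at most $T\gamma/(mx^q)=\gamma Kx^{-q}$ pulls for all of $S$ together.

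2. **$U_{t1}-U_{ti}\ge x$.** This event is determined before $I_t$ is drawn, and on it $\pi_{ti}\le\omega_{ti}/\omega_{t1}\le e^{-tx/c^q}$. Summing over $t$ gives at most $c^q/x\le c^qx^{-q}$ pulls per arm.

3. **$\hat\mu_{i,n}-\mu_i\ge\beta_n+x$.** By Lemma 4(a), this contributes at most $\gamma x^{-q}$ pulls per arm.

4. **$\beta_n\ge x$.** This means $n\le a^qx^{-q}L_n$. Either $n<x^{-q}$, or $n\ge x^{-q}$ and hence $L_n\le\log_+(mx^q)$. In both cases $n\le a^qx^{-q}\log_+(mx^q)$, which bounds the number of such pulls per arm.

Initialization adds $1\le x^{-q}$ pull per arm. Summing these contributions and using $\log_+\ge1$ proves the lemma. □

## C Proof of Theorem 3

*Proof.* For $\Delta_i>0$, Lemma 5 with $S=\{i\}$ and $x=\Delta_i/5$ gives
$$
\Delta_i\,\mathbb EN_i\le5^qC_0\,\Delta_i^{-1/(p-1)}\big(K+\log_+(m\Delta_i^q)\big).
$$
Sum over $i$ and undo the normalization. □

## D Linear Regret for Small Tuning Constants

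This example is not used in the proofs above. It shows that Theorem 2 cannot hold for every $c>0$.

Let $c\le2\cdot4^{-q}$, so that $a\le1/2$. Take $\nu=1$ and two arms with constant rewards $1$ and $1/2$. The index of arm $2$ is always at least $a$. Indeed, if $h_n\ge1$ then its estimate equals $1/2$, and if $h_n<1$ then its bonus exceeds $a$.

Put $n_0:=\lceil\frac32\log T\rceil$. For large $T$ we have $3/2\le h_{n_0}<2$, and hence $b_{n_0}<1$. When arm $1$ has $n_0$ samples, all of them are discarded, so its index is at most $a(2/3)^{1/q}$. This is below $a$ by a constant $\eta>0$ that does not depend on $T$. The probability that arm $1$ is ever pulled more than $n_0$ times is therefore at most $\sum_{t>n_0}e^{-t\eta/c^q}$, which tends to $0$ as $T\to\infty$. Hence $R(T)\ge(1/2-o(1))\,T$.
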